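# Linear completion of coherently organized matrices from arbitrary entries

Claude

*Autonomous unpublished manuscript*

**Abstract**

A matrix that is Mixed-Hölder with respect to a pair of partition trees can be approximately reconstructed, by a linear formula, from entries placed on a sparse grid. We ask how much smoothness a linear formula can retain when the observed entries are placed arbitrarily and must be reproduced exactly. Suppose that the trees are known and balanced, and that the matrix is Mixed-Hölder, with Hölder rows and columns, of exponent $0<\alpha\le1$. In the worst case the answer is two thirds. For every pattern of observed entries we construct, in polynomial time, a linear completion that has every exponent $\beta<2\alpha/3$, with a constant independent of the pattern and of the matrix size. For $2\alpha/3\le\beta\le\alpha$ and dyadic trees on $n$ points, the best constant for the worst pattern is $n^{3\beta/2-\alpha}$ up to logarithms, and Lipschitz nonlinear rules do no better. If only mixed differences are controlled, the critical exponent drops to $\alpha-\frac12$. The threshold $2\alpha/3$ also holds in Whitney's linear extension problem for mixed Hölder functions on the unit square.

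## 1. Introduction

We study *coherent completion*, which may be described informally as follows. Some entries of a matrix are observed, and the matrix is known to be smooth in a given geometry of its rows and columns. The missing entries are to be filled in so that the result is again smooth.

Gavish and Coifman [10] express this smoothness by a Mixed-Hölder condition in two tree metrics, and show that its exponent governs approximation and compression. A completion that keeps the exponent can always be found by linear programming. One attraction of their sampling scheme, however, is that it is a fixed linear formula. Our question is what such a formula costs when the samples cannot be chosen. The question arises in two settings.

### 1.1. Completion in data analysis

The scheme of [10, §6] adapts Smolyak's sparse grids [15] to partition trees. For dyadic trees and nested sample points, it reproduces the samples and keeps the exponent. Marshall [14] showed that mixed Hölder functions on the square can also be approximated efficiently in $L_2$ from uniformly random samples.

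In a questionnaire or a table of ratings, the available entries need be neither on a grid nor random. Linearity remains desirable: one operator serves all matrices with the same pattern, and completion commutes with averaging. An obvious linear rule copies the nearest observed entry, breaking ties by a fixed order. It preserves the Hölder exponent $\alpha$ in each variable separately, and so guarantees the mixed exponent $\alpha/2$.

### 1.2. Completion in harmonic analysis

Whitney's linear extension problem asks whether the functions of a given class can be extended from an arbitrary set by a bounded linear operator. The answer is positive for $C^{1,\omega}$ (Brudnyi and Shvartsman [2]), for $C^{m,\omega}$ (Fefferman [7]) and for Sobolev spaces on $\mathbb R^d$ with $p>d$ (Fefferman, Israel and Luli [8]). Fefferman and Klartag [9] treat Sobolev spaces on a single radially symmetric tree, and point out the connection with complemented subspaces.

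For mixed smoothness we will see that a definite fraction of the exponent is lost. We are not aware of earlier work that asks for this fraction.

### 1.3. Overview and main results

Let $M:X\times Y\to\mathbb R$ be a matrix with column set $X$ and row set $Y$, which carry metrics $\rho_X,\rho_Y$ of diameter at most $1$. Put
$$\Delta M(x,x';y,y')=M(x,y)-M(x',y)-M(x,y')+M(x',y').$$
The *Mixed-Hölder constant* $[M]_\alpha$ is the least $C$ such that
$$|\Delta M(x,x';y,y')|\le C\rho_X(x,x')^\alpha\rho_Y(y,y')^\alpha$$
everywhere. It vanishes on *additive* matrices $f(x)+h(y)$. We write $\|M\|_\alpha$ for the least $C\ge[M]_\alpha$ such that also $|M|\le C$ and every row and column is $(C,\alpha)$-Hölder. For balanced trees, this is the norm described by the decay of all tensor Haar-like coefficients, including those of basis functions constant in one variable [10, 11].

**Definition 1.** A *completion rule* for a nonempty pattern $\Omega\subset X\times Y$ assigns to the observed entries $M|_\Omega$ a matrix $\widehat M$ with $\widehat M|_\Omega=M|_\Omega$. We denote by $K_{\alpha,\beta}(\Omega)$ the infimum of those $K$ for which some linear rule satisfies
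$$\|\widehat M\|_\beta\le K\|M\|_\alpha\qquad\text{for all }M.$$
The same quantity with $[\,\cdot\,]$ in place of $\|\cdot\|$ is denoted by $K^\circ_{\alpha,\beta}(\Omega)$.

Let $0<\beta\le\alpha\le1$. Our main result is that, for dyadic trees on $n$ points and large $n$,
$$\max_\Omega K_{\alpha,\beta}(\Omega)\le C\qquad\text{if }\beta<\tfrac23\alpha,$$
$$\frac{c\,n^{3\beta/2-\alpha}}{\log^2n}\le\max_\Omega K_{\alpha,\beta}(\Omega)\le C\,n^{3\beta/2-\alpha}\log n\qquad\text{if }\beta\ge\tfrac23\alpha.$$
The upper bounds hold for all balanced trees. In particular, keeping the full exponent costs a factor $n^{\alpha/2}$, up to logarithms.

In §2 we split a Mixed-Hölder matrix into two parts, each of which is Hölder in a single ultrametric. In §3 we glue the two ultrametric spaces along $\Omega$ and obtain the completion rule. In §4 we prove that it is optimal, by encoding a sparse linear system in the pattern. In §5 we show that the critical exponent for $K^\circ$ is $\alpha-\frac12$. In §6 we pass to the unit square and to general metrics.

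## 2. Basics: Tree metrics and a splitting of Mixed-Hölder matrices

### 2.1. Partition trees

We use the terminology of [10]. A partition tree on $X$ is a nested sequence of partitions into *folders*, running from $\{X\}$ to the singletons. Let $|\cdot|$ denote normalized counting measure. For $x\ne x'$, the distance $\rho_X(x,x')$ is the measure of the smallest folder containing both points. This is an ultrametric.

We call the tree *balanced* if every subfolder holds at least a fraction $\underline B>0$ of its parent. In that case
$$|\{x':\rho_X(x,x')\le\delta\}|\ge\underline B\,\delta,\qquad 0<\delta\le1,\tag{1}$$
because this ball is either $X$ or a folder with a parent of measure greater than $\delta$. The *dyadic tree* on $n=2^\nu$ points has $X=\{0,1\}^\nu$. Two distinct strings whose longest common prefix has length $i$ are at distance $2^{-i}$.

Unless stated otherwise, $C$ and $c$ are positive constants depending only on $\alpha,\beta,\underline B$. We abbreviate $\rho_X(x,x')$ to $\rho_X$, and likewise for $Y$.

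### 2.2. Expansion in mixed differences

For $i\ge0$, the relation $\rho_X\le2^{-i}$ is an equivalence relation. Let $p_ix$ be a fixed representative of the class of $x$. Then $p_0x=x_0$ is constant, and $p_ix=x$ for large $i$. Define $q_jy$ and $y_0$ in the same way. For $i,j\ge1$ set
$$D_{ij}(x,y)=\Delta M(p_ix,p_{i-1}x;\,q_jy,q_{j-1}y).$$
This depends only on $(p_ix,q_jy)$, and for $\alpha\le1$ we have $|D_{ij}|\le4\cdot2^{-(i+j)\alpha}[M]_\alpha$. Telescoping, as in [10, §6], gives the finite expansion
$$M(x,y)=M(x,y_0)+M(x_0,y)-M(x_0,y_0)+\sum_{i,j\ge1}D_{ij}(x,y).\tag{2}$$

### 2.3. Splitting

Consider two ultrametrics on $X\times Y$,
$$d_1=\max(\rho_X,\rho_Y^2),\qquad d_2=\max(\rho_X^2,\rho_Y).$$
They appear when (2) is cut along the diagonal $i=j$, in the manner of a paraproduct.

**Lemma 1.** *Let $0<\alpha\le1$ and $\|M\|_\alpha\le1$. Then $M=M_1-M_2$, where $M_k$ is $(C,\alpha)$-Hölder in $d_k$.*

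*Proof.* Put $M_1(x,y)=M(x,y_0)+\sum_{i\ge j}D_{ij}(x,y)$ and $M_2=M_1-M$. Take two points at $d_1$-distance $\delta>0$. The term $M(x,y_0)$ changes between them by at most $\delta^\alpha$. The term $D_{ij}$ does not change unless $2^{-i}<\delta$ or $2^{-2j}<\delta$. The remaining change of $M_1$ is therefore at most
$$C\sum_{i:\,2^{-i}<\delta}\ \sum_{j\ge1}2^{-(i+j)\alpha}+C\sum_{j:\,2^{-2j}<\delta}\ \sum_{i\ge j}2^{-(i+j)\alpha}\le C\delta^\alpha.$$
By (2), the same argument with the variables exchanged applies to $M_2$. ∎

## 3. Completion

By Lemma 1, each observed entry is a difference of two Hölder functions. Recovering the two functions amounts to recovering a potential on a graph from approximate differences. Linear solutions of this problem correspond to projections onto cycle spaces, studied in [5], and are related to the approximation of metrics by random trees. We give a deterministic solution whose loss depends on the scale and not on the number of points. The telescoping of logarithmic volume ratios in its analysis is an idea of Fakcharoenphol, Rao and Talwar [6].

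**Theorem 1.** *Let $X$ and $Y$ have at most $n\ge2$ points each and carry balanced partition trees. Let $0<\alpha\le1$. Every pattern $\Omega$ has a linear completion rule, computable in polynomially many real operations, such that for $x\ne x'$ and $y\ne y'$,*
$$|\Delta\widehat M(x,x';y,y')|\le C\|M\|_\alpha\,(\rho_X\rho_Y)^{2\alpha/3}\log\frac2{\rho_X\rho_Y}.\tag{3}$$
*The same rule satisfies*
$$\|\widehat M\|_\beta\le C\|M\|_\alpha\cdot\begin{cases}1,&0<\beta<2\alpha/3,\\ n^{3\beta/2-\alpha}\log n,&2\alpha/3\le\beta\le\alpha.\end{cases}$$

*Proof.* Form a graph on $Z=(X\times Y)\times\{1,2\}$. Join $(z,k)$ to $(z',k)$ by an edge of length $\frac12d_k(z,z')^\alpha$. For each $z\in\Omega$, join $(z,1)$ to $(z,2)$ by an edge of length zero. The shortest path pseudometric $d$ has diameter at most $1$. By (1), its closed balls of radius $\delta\le1$ have measure at least $\frac12\underline B^2\delta^{3/(2\alpha)}$.

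For every $u,u'\in Z$, fix a shortest path from $u'$ to $u$. Let $J(u,u')$ be the signed sum of the entries $M(z)$ at which this path changes copies, with a plus sign when it enters copy 1. Then $J$ is a linear function of $M|_\Omega$. With the linear map $S$ of Lemma 2 below, define
$$\widehat M(z)=SJ(z,1)-SJ(z,2).$$

To analyze this rule, assume $\|M\|_\alpha\le1$ and put $F(z,k)=M_k(z)$, using Lemma 1. Along an edge from $(z,2)$ to $(z,1)$, the function $F$ increases by exactly $M(z)$. Along an edge inside a copy, it changes by at most $C$ times the length. Hence
$$|J(u,u')-F(u)+F(u')|\le Cd(u,u'),$$
and Lemma 2 applies to $H=SJ-F$, after division by a constant. With $H_k=H(\cdot,k)$ we have
$$\widehat M=M+H_1-H_2.$$
The lemma gives $H_1=H_2$ on $\Omega$, so $\widehat M$ is a completion. It also gives $|H_1-H_2|\le C$ and, for $z\neq z'$,
$$|H_k(z)-H_k(z')|\le C\,d_k(z,z')^\alpha\log\frac2{d_k(z,z')}.$$
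This proves the required bounds on the size of $\widehat M$ and on its rows and columns.

A mixed difference consists of two differences in $x$, and also of two differences in $y$. Therefore, for $0<\gamma\le\alpha$,
$$|\Delta H_1|\le C\min(\rho_X,\rho_Y^2)^\alpha\log\frac2{\rho_X\rho_Y}\le C\rho_X^{\alpha-3\gamma/2}(\rho_X\rho_Y)^\gamma\log\frac2{\rho_X\rho_Y}.$$
The symmetric bound holds for $H_2$. Taking $\gamma=2\alpha/3$ gives (3), and with it the case $\beta<2\alpha/3$. Taking $\gamma=\beta$ and using $\rho_X,\rho_Y\ge1/n$ gives the other case. Finally, the formula (4) for $S$ has polynomially many terms, since here one may take $T=O(\log n)$. ∎

**Lemma 2.** *Let $(Z,d)$ be a finite pseudometric space of diameter at most $1$, in which closed balls of radius $\delta\le1$ have measure at least $(\delta/2)^D$. There is a linear map $S:\mathbb R^{Z\times Z}\to\mathbb R^Z$ with the following property. If*
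$$|J(u,u')-F(u)+F(u')|\le d(u,u')\quad\text{for all }u,u',$$
*then $H=SJ-F$ satisfies $H(u)=H(u')$ whenever $d(u,u')=0$, and*
$$|H(u)-H(u')|\le C_D\,\delta\log(2/\delta)\quad\text{whenever }0<d(u,u')\le\delta\le1.$$

*Proof.* Choose $T\ge1$ with $2^{-T}$ smaller than every positive distance. Put
$$N_t(u)=\frac1{\#Z}\sum_ve^{-2^td(u,v)}.$$
We define probability vectors $w_t(u,\cdot)$ for $0\le t\le T$. The first is uniform on $Z$, and the last is uniform on $\{v:d(u,v)=0\}$. For $0<t<T$, let $w_t(u,v)$ be proportional to $e^{-2^td(u,v)}$. Set
$$SJ(u)=\sum_vw_T(u,v)J(u,v)+\sum_{t=1}^T\sum_{v,v'}w_t(u,v)\,w_{t-1}(u,v')\,J(v,v').\tag{4}$$

Write $J(v,v')=F(v)-F(v')+\varepsilon(v,v')$, where $|\varepsilon|\le d$. The contribution of $F$ to (4) telescopes to $F(u)$ minus the mean of $F$. The contribution of $\varepsilon$ to the first sum is zero. Up to an additive constant, then, $H=\sum_{t=1}^Th_t$, where
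$$h_t(u)=\sum_{v,v'}w_t(u,v)\,w_{t-1}(u,v')\,\varepsilon(v,v').$$
Points at distance zero have the same weights, which proves the first assertion.

Let $\mu_t(u)=\sum_vw_t(u,v)d(u,v)$, so that $\mu_0\le1$ and $\mu_T=0$. For $0<t<T$, Jensen's inequality gives
$$\frac{N_{t-1}(u)}{N_t(u)}=\sum_vw_t(u,v)e^{2^{t-1}d(u,v)}\ge e^{2^{t-1}\mu_t(u)}.$$
We have $N_0\le1$, and the hypothesis on balls gives $N_s\ge e^{-1}2^{-(s+1)D}$. Taking logarithms and summing,
$$\sum_{t=0}^s2^t\mu_t(u)\le1+2\log\frac1{N_s(u)}\le C_D(s+1),\qquad0\le s\le T.\tag{5}$$

Now let $0<d(u,u')\le\delta\le 1$, and choose $s$ with $2^{-s-1}<\delta\le2^{-s}$. Then $s<T$. The triangle inequality gives $|h_t|\le\mu_t+\mu_{t-1}$, so by (5),
$$\sum_{t>s}\|h_t\|_\infty\le C_D\sum_{t>s}t2^{-t}\le C_D(s+1)2^{-s}.$$
For $t\le s$, replacing $u$ by $u'$ multiplies $w_t(u,v)$ by a factor between $e^{-2^{t+1}\delta}$ and $e^{2^{t+1}\delta}$. Since $2^t\delta\le1$, each product of weights in $h_t$ changes by a factor $1+O(2^t\delta)$. Thus
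$$|h_t(u)-h_t(u')|\le C2^t\delta\,\big(\mu_t(u)+\mu_{t-1}(u)\big).$$
By (5), these terms sum to at most $C_D\,\delta(s+1)$. ∎

## 4. Optimality

We now show that the exponents in Theorem 1 cannot be improved. For use in §6, we allow $\alpha>1$ here.

**Theorem 2.** *Let $0<\beta\le1$ and $\alpha\ge\beta$. For dyadic trees on $n$ points, with $n$ sufficiently large, there is a pattern $\Omega$ with at most four entries in each row and column such that*
$$K_{\alpha,\beta}(\Omega)\ge c\,\frac{n^{3\beta/2-\alpha}}{\log^2n}.$$

A linear rule defines a projection $M\mapsto M-\widehat M$ onto the matrices that vanish on $\Omega$. We first construct a sparse system whose solution space admits no good projection, even approximately. We then write this system into a pattern. The first step uses trace duality, a classical tool for projection constants [16], and the three mutually unbiased bases of $\mathbb R^4$ (see [1]).

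### 4.1. A sparse system

A set of four elements has three perfect matchings, which we label $0,+,-$. Let $Q_a$ be the $4\times4$ matrix whose columns are the vectors $e_i\pm e_j$, for the pairs $i<j$ of matching $a$. Each row and column of $Q_a$ has two nonzero entries, and $Q_a^TQ_a=2I$. Pairs from different matchings share exactly one element, so for $a\ne b$ all entries of $Q_a^TQ_b$ are $\pm1$. Consequently the orthogonal matrices
$$U_+=\tfrac12Q_+^TQ_0,\qquad U_-=\tfrac12Q_-^TQ_0,\qquad U_+U_-^T=\tfrac12Q_+^TQ_-\tag{6}$$
have all entries equal to $\pm\frac12$.

Let $\Xi=(\{0,1\}^2)^r$, and identify $\mathbb R^\Xi$ with $(\mathbb R^4)^{\otimes r}$. A superscript $(s)$ indicates action on the $s$-th factor. The unknowns of our system form a vector $u=(u_t)_{-r\le t\le r}$ with $u_t\in\mathbb R^\Xi$. For a sign $\sigma$ and $1\le s\le r$, put
$$A_{\sigma s}u=Q_\sigma^{(s)}u_{\sigma s}-Q_0^{(s)}u_{\sigma(s-1)}.$$
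Let $Au$ collect these $2r$ vectors. The scalar equation indexed by $(s,\xi)$, where $1\le|s|\le r$, involves four distinct unknowns $(t,\xi')$ with coefficients $\pm1$. In each of them, $\xi'$ agrees with $\xi$ outside position $|s|$.

**Lemma 3.** *Let $P$ be a linear map on the space of vectors $u$, with $Pu=u$ whenever $Au=0$. Then, in the $\ell_\infty\to\ell_\infty$ operator norm,*
$$1\le2^{1-r}\|P\|+\sum_{1\le|s|\le r}2^{-|s|}\|A_sP\|.$$

*Proof.* Write $\pi_tu=u_t$, $W_0=I$ and $W_{\sigma s}=U_\sigma^{(s)}\cdots U_\sigma^{(1)}$. For each $w\in\mathbb R^\Xi$, the vector $(W_tw)_t$ solves the system. Split it as $L_+w+L_-w$, where $L_+$ keeps the components with $t\le0$ and $L_-$ those with $t>0$. Then $\pi_0P(L_++L_-)=I$. With $\operatorname{tr}$ denoting the normalized trace on $\mathbb R^\Xi$,
$$1=\operatorname{tr}(\pi_0PL_+)+\operatorname{tr}(\pi_0PL_-).\tag{7}$$

Since $\frac12(Q_\sigma^{(s)})^TA_{\sigma s}=\pi_{\sigma s}-U_\sigma^{(s)}\pi_{\sigma(s-1)}$, telescoping gives, for either sign,
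$$\pi_0=W_{\sigma r}^T\pi_{\sigma r}-\sum_{s=1}^rW_{\sigma s}^T\,\tfrac12(Q_\sigma^{(s)})^TA_{\sigma s}.\tag{8}$$

The nonzero blocks of $L_\sigma W_{\sigma s}^T$ have the form $W_tW_{\sigma s}^T$ with $\sigma t\le0$. Each is a tensor product of orthogonal matrices, whose first $s$ factors are $U_\sigma^T$ or $U_{-\sigma}U_\sigma^T$. By (6), its entries are at most $2^{-s}$ in absolute value. Hence, for any matrix $R$ of the appropriate size,
$$|\operatorname{tr}(W_{\sigma s}^TRL_\sigma)|=|\operatorname{tr}(RL_\sigma W_{\sigma s}^T)|\le2^{-s}\|R\|.$$
Insert (8), with sign $\sigma$, into the term of (7) that contains $L_\sigma$. Since $\|\frac12(Q_\sigma^{(s)})^T\|=1$, the lemma follows. ∎

### 4.2. Writing the system into a pattern

Let $n=2^\nu$. Put $k=\lceil\log_2(4r+2)\rceil$ and $m=r+k$, and take the largest $r$ for which $2m\le\nu$. Then
$$r\le\log_2n,\qquad 2^r\ge c\sqrt n/\log n.\tag{9}$$

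**Lemma 4.** *There are a pattern $\Omega$ with at most four entries in each row and column, a linear map $\Phi$ from vectors $u$ to matrices, and a linear map $\Psi$ in the opposite direction, such that:*

1. *$\Psi\Phi u=u$ for all $u$, and $\Phi u$ vanishes on $\Omega$ whenever $Au=0$.*
2. *$\|\Phi u\|_\gamma\le Cn^\gamma\|u\|_\infty$ for every $\gamma>0$.*
3. *$\|\Psi G\|_\infty\le Cn^{-\beta}\|G\|_\beta$ for every matrix $G$.*
4. *If $G$ vanishes on $\Omega$, then $\|A_s\Psi G\|_\infty\le C(2^{|s|-r}/n)^\beta\|G\|_\beta$.*

*Proof.* For $\xi\in\Xi$ with $\xi_s=(a_s,b_s)$, form the strings $a(\xi)=a_r\cdots a_1$ and $b(\xi)=b_r\cdots b_1$. For $|t|\le r$ and a binary string $w$, let $\lambda(t,w)$ be a string of $k$ bits that encodes $t$ and the parity of the number of ones in $w$.

Give the unknown $v=(t,\xi)$ the two rows
$$y_v^i=b(\xi)\ \lambda(t,a(\xi))\ a(\xi)\ 0\cdots0\ i,\qquad i\in\{0,1\}.$$
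Give the equation $e=(s,\xi)$ the four columns
$$x_e^l=a(\xi)\ \lambda(s,b(\xi))\ b(\xi)\ 0\cdots0\ l,\qquad 0\le l\le3,$$
with $l$ written in two bits. These strings fit because $m+r+2\le2m\le\nu$. All the rows are distinct, and so are all the columns.

Call a product of two level-$m$ folders a *cell*. If $v=(t,\xi')$ occurs in $e=(s,\xi)$, the columns of $e$ meet the rows of $v$ inside one cell. This cell determines the pair $(e,v)$. Indeed, it reveals $s$, $t$, $a(\xi)$, $b(\xi')$ and the parities of $b(\xi)$ and $a(\xi')$. Since $\xi$ and $\xi'$ agree outside position $|s|$, the parities supply the two missing bits.

*The pattern.* Write $(Au)_e=\sum_{l=1}^4\sigma_lu(v_l)$ with $\sigma_l=\pm1$. Abbreviate $x^l=x_e^l$ and $x^4=x^0$. Let $(y_l^-,y_l^+)$ be $(y^0_{v_l},y^1_{v_l})$ if $\sigma_l=1$, and the reversed pair otherwise. For every equation, put into $\Omega$ the eight entries
$$(x^{l-1},y_l^-),\quad(x^l,y_l^+),\qquad1\le l\le4.$$
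Each column receives at most two entries. Each unknown occurs in at most four equations, so each row receives at most four.

*The map $\Phi$.* Set $\Phi u(x,y)=h(y)-f(x)+g(x,y)$, where
$$h(y_v^1)=u(v),\qquad f(x^l)=\sum_{1\le j\le l}\sigma_ju(v_j)\quad(0\le l\le3),$$
and where $g$ equals $f(x^{l-1})-h(y_l^-)$ throughout the cell of $(e,v_l)$. All values not specified are zero. Then $\Phi u(x^{l-1},y_l^-)=0$, and
$$\Phi u(x^l,y_l^+)=\sigma_lu(v_l)-f(x^l)+f(x^{l-1}).$$
This is $0$ for $l<4$ and $(Au)_e$ for $l=4$. So $\Phi u$ vanishes on $\Omega$ when $Au=0$.

The functions $f,g,h$ are bounded by $C\|u\|_\infty$, and nonzero distances are at least $1/n$. Moreover, $\Delta\Phi u=\Delta g$ vanishes unless $\rho_X\rho_Y>2^{-2m}\ge1/n$. This proves item 2.

*The map $\Psi$.* For $v=(t,\xi)$, let $x_v=a(\xi)0\cdots0$ and
$$\Psi G(v)=G(x_v,y_v^1)-G(x_v,y_v^0).$$
The two entries lie in the same column and the same cell, so $\Psi\Phi u=u$. This completes item 1. Their rows are at distance $2/n$, which gives item 3.

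For item 4, fix $e=(s,\xi)$ and put $\delta=2^{|s|-r}$. The columns $x^l$ and $x_{v_l}$ all share their first $r-|s|$ bits, and so do the rows $y_l^\pm$. The columns $x^l$ are within $4/n$ of one another. If $G$ vanishes on $\Omega$, then for each $l$,
$$0=\big[G(x^l,y_l^+)-G(x^{l-1},y_l^+)\big]+\big[G(x^{l-1},y_l^+)-G(x^{l-1},y_l^-)\big].$$
In the first bracket replace the row by $y_1^+$, and in the second replace the column by $x_{v_l}$. Each replacement costs one mixed difference, of size at most $(4\delta/n)^\beta[G]_\beta$. Now sum over $l$. The first brackets telescope to zero, and the second add up to $(A\Psi G)_e$. Hence $|(A\Psi G)_e|\le8(4\delta/n)^\beta[G]_\beta$. ∎

*Proof of Theorem 2.* Suppose that a linear rule for this pattern satisfies $\|\widehat M\|_\beta\le K\|M\|_\alpha$. Put
$$G_u=\Phi u-\widehat{\Phi u},\qquad Pu=\Psi G_u.\tag{10}$$
The matrix $G_u$ vanishes on $\Omega$, and $\|G_u\|_\beta\le C(n^\beta+Kn^\alpha)\|u\|_\infty$. If $Au=0$, then $\widehat{\Phi u}=0$ and so $Pu=u$. Lemmas 3 and 4 give
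$$1\le C(1+Kn^{\alpha-\beta})\Big(2^{-r}+\sum_{s=1}^r2^{-s}2^{(s-r)\beta}\Big)\le C(1+Kn^{\alpha-\beta})\,r2^{-r\beta},$$
where the last step uses $\beta\le1$. For large $n$ this forces $K\ge cn^{\beta-\alpha}2^{r\beta}/r$, and (9) finishes the proof. ∎

### 4.3. Stable nonlinear rules

Choosing a completion of least norm loses no smoothness. A standard linearization argument, in the spirit of Lindenstrauss [13], shows that no such choice can be uniformly Lipschitz in the norms above the threshold.

**Corollary 1.** *If a completion rule, linear or not, satisfies $\|\widehat M-\widehat{M'}\|_\beta\le K\|M-M'\|_\alpha$ for all $M,M'$, then $K\ge K_{\alpha,\beta}(\Omega)$.*

*Proof.* The rule is a Lipschitz map on $\mathbb R^\Omega$, so by Rademacher's theorem it is differentiable at some point. Its derivative there is a linear completion rule with constant at most $K$. ∎

## 5. Row and column effects

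The class defined in [10, Definition 6] constrains only $[M]_\alpha$, and so allows arbitrary additive effects $f(x)+h(y)$. These are harmless if $\Omega$ contains a full row and a full column. One then subtracts the additive part of (2), which is observed. The remainder vanishes on a row and a column, so its two norms coincide, and the bounds of Theorem 1 hold for $K^\circ_{\alpha,\beta}(\Omega)$.

For general patterns the threshold changes. The lower bound below uses alternating sums along closed walks, a device that goes back at least to Diliberto and Straus [4].

**Theorem 3.** *Let $0<\beta\le\alpha\le1$.*

1. *If $\beta<\alpha-\frac12$, then $K^\circ_{\alpha,\beta}(\Omega)\le C$ for all balanced trees and all patterns.*
2. *If $\beta>\alpha-\frac12$, then $K^\circ_{\alpha,\beta}(\Omega)$ is unbounded over dyadic trees and patterns with at most two entries in each row and column.*

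Note that for $\alpha\le\frac12$, no positive exponent can be retained uniformly.

*Proof.* For part 1, define a quadratic form by
$$\mathcal E(M)=\sum_{i,j\ge1}2^{2\beta(i+j)}\sum_{x\in p_i(X),\ y\in q_j(Y)}D_{ij}(x,y)^2.$$
By (1), the inner sum has at most $C2^{i+j}$ terms. Since $1+2\beta-2\alpha<0$, we get $\mathcal E(M)\le C[M]_\alpha^2$.

Conversely, $|D_{ij}|\le2^{-\beta(i+j)}\mathcal E(M)^{1/2}$, and $\Delta D_{ij}$ vanishes unless $2^{-i}<\rho_X$ and $2^{-j}<\rho_Y$. Thus (2) gives $[M]_\beta^2\le C\mathcal E(M)$. Among the completions that minimize $\mathcal E$, take the one of least Euclidean norm. It depends linearly on the data, and
$$[\widehat M]_\beta^2\le C\mathcal E(\widehat M)\le C\mathcal E(M)\le C[M]_\alpha^2.$$

For part 2, we encode the system of §4.1 differently. Given $r$, let $m$ now be minimal with $4^{m-1}\ge(2r+1)4^r$. Give each unknown $v$ its own product $I_v\times J_v$ of level-$(m-1)$ folders. Choose $x_v,x_v'$ in different halves of $I_v$, and $y_v,y_v'$ in different halves of $J_v$. Put
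$$\Psi G(v)=\Delta G(x_v,x_v';y_v,y_v').$$
Let $g_u$ equal $u(v)$ on the level-$m$ cell of $(x_v,y_v)$, for each $v$, and zero elsewhere. Then
$$\Psi g_u=u,\qquad[g_u]_\gamma\le C4^{m\gamma}\|u\|_\infty,\qquad\|\Psi G\|_\infty\le C4^{-m\beta}[G]_\beta.$$

A closed walk $x_1,y_1,x_2,\dots,y_L,x_{L+1}=x_1$ has the alternating sum
$$\sum_{l=1}^L\big[G(x_l,y_l)-G(x_{l+1},y_l)\big],$$
which vanishes on additive matrices. For a fixed column $x_*$, the walk $x_*,y,x',y',x,y,x_*$ has alternating sum $\Delta G(x,x';y,y')$. Exchanging $x$ and $x'$ changes the sign. Concatenating four such walks, we obtain for each equation $e$ a walk with $L=12$ and alternating sum $(A\Psi G)_e$.

Fix $0<\varepsilon\le2^{-m}$ with $\varepsilon^\beta\le2^{-r}4^{-m\beta}$. If the trees are deep enough, each of the 24 visits in each walk can be moved by at most $\varepsilon$ so that no row or column is used twice. The walks become disjoint cycles. Let $\Omega$ consist of their entries, and let $\Lambda_e$ be the alternating sum along the cycle of $e$. We claim that
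$$|\Lambda_e(G)-(A\Psi G)_e|\le48\varepsilon^\beta[G]_\beta.\tag{11}$$
Neither side changes if an additive matrix is subtracted from $G$. We may therefore assume that $G$ vanishes on a row and a column. Its rows and columns are then $([G]_\beta,\beta)$-Hölder, and (11) follows.

The moves do not change cells, so $\Lambda_e(g_u)=(Au)_e$. Proceeding along each cycle, choose an additive matrix, linear in $u$, that cancels $g_u$ on all entries of the cycle but the last. Let $\Phi u$ be the sum of $g_u$ and this matrix. Its value at the last entry of the cycle of $e$ is $-(Au)_e$. Hence $\Phi u$ vanishes on $\Omega$ when $Au=0$. Also $\Psi\Phi u=u$ and $[\Phi u]_\gamma=[g_u]_\gamma$.

Given a linear rule with $[\widehat M]_\beta\le K[M]_\alpha$, define $G_u$ and $P$ by (10). Since $\Lambda_e(G_u)=0$, Lemma 3 and (11) give
$$1\le C(4^{m\beta}+K4^{m\alpha})(2^{-r}4^{-m\beta}+\varepsilon^\beta)\le C2^{-r}\big(1+K4^{m(\alpha-\beta)}\big).$$
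As $4^m\le Cr4^r$, we obtain $K\ge c\,4^{r(1/2-\alpha+\beta)}/r$ for large $r$. This tends to infinity. ∎

## 6. Other metrics

The fraction $\frac23$ is not an artifact of trees. We transfer it to the square by averaging over shifted dyadic trees, as in translation invariant denoising [3]. The fact that such averages recover powers of the metric below one is well known; see [12]. For a function $F$ on $[0,1]^2$, define $\|F\|_\alpha$ as in §1.3, using the Euclidean metric in each variable.

**Theorem 4.** *Let $0<\beta\le\alpha\le1$. If $\beta<2\alpha/3$, every set $\Omega\subset[0,1]^2$ admits a linear extension operator $F|_\Omega\mapsto\widehat F$ with $\|\widehat F\|_\beta\le C\|F\|_\alpha$, where $C$ depends only on $\alpha,\beta$. If $\beta>2\alpha/3$, there is no such constant, even for finite sets.*

*Proof.* Let $\beta<2\alpha/3$, and suppose first that $\Omega$ is finite and nonempty. For $\theta\in[0,1)$, let $\iota_\theta x$ be the first $\nu$ binary digits of $(x+\theta)/2$. Each string $w$ corresponds to an interval of real numbers $x$. Take $\nu$ so large that no such interval contains two distinct coordinates of points of $\Omega$. Choose a point in each interval, using the coordinate if there is one, and let $\kappa_\theta w$ be the nearest point of $[0,1]$ to it. Then $\kappa_\theta$ is 2-Lipschitz from the dyadic tree metric $\rho$ to $[0,1]$.

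The matrix $M_{\theta,\theta'}(w,w')=F(\kappa_\theta w,\kappa_{\theta'}w')$ has norm at most $4\|F\|_\alpha$. Its entries on the image of $\Omega$ are the given values of $F$. Complete it by Theorem 1, and average over independent uniform shifts:
$$\widehat F(x,y)=\mathbb E\,\widehat M_{\theta,\theta'}(\iota_\theta x,\iota_{\theta'}y).$$
This is a linear extension of $F|_\Omega$. The first $i+1$ digits of $\iota_\theta x$ and $\iota_\theta x'$ differ with probability at most $2^i|x-x'|$. Since $\beta<1$,
$$\mathbb E\,\rho(\iota_\theta x,\iota_\theta x')^\beta\le\sum_{i\ge0}2^{-i\beta}\min(1,2^i|x-x'|)\le C|x-x'|^\beta.$$
By independence of the shifts, $\|\widehat F\|_\beta\le C\|F\|_\alpha$. For infinite $\Omega$, take the pointwise limit along a cofinal ultrafilter on its finite subsets. The limit is linear, extends $F|_\Omega$ and obeys the same bound.

Now let $\beta>2\alpha/3$. The norms increase with $\beta$, so we may assume $\beta<1$. Put $p=1/\beta>1$ and $\kappa(w)=(2^p-1)\sum_iw_i2^{-pi}$. Then $|\kappa(w)-\kappa(w')|$ is comparable to $\rho(w,w')^p$, uniformly in $\nu$. A matrix $M$ thus becomes a function on a finite grid in the square, whose Euclidean $\alpha$-norm is comparable to $\|M\|_{p\alpha}$.

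Piecewise linear interpolation, continued by constants at the ends, increases neither the supremum nor the $\alpha$-Hölder constant of a function of one variable. Applied in both variables, it extends our function to the square without increasing its norm. So an extension operator of norm $K$ for $(\kappa\times\kappa)(\Omega)$, followed by restriction to the grid, shows that $K_{p\alpha,1}(\Omega)\le CK$. Since $p\alpha<\frac32$, Theorem 2 shows that $K$ is unbounded. ∎

We remark that for arbitrary metrics of diameter at most $1$, on sets of at most $n$ points,
$$K_{\alpha,2\alpha/3}(\Omega)\le C\log^3n.$$
Indeed, the proof of Theorem 1 uses balance only to bound $N_s$ in (5). Using $N_s\ge1/\#Z$ instead gives $K_{\alpha,2\alpha/3}(\Omega)\le C\log n$ for any pair of ultrametrics of diameter at most $1$. By [6], every metric $\rho$ on $n$ points is dominated by a random ultrametric $\rho'$ with $\mathbb E\rho'\le C\rho\log n$. Truncate $\rho'$ at $1$, draw it independently for $X$ and $Y$, and average the resulting rules.

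## 7. Conclusion

We have determined the critical exponent for linear completion of a coherently organized matrix from arbitrary entries. It is $2\alpha/3$ when rows and columns are Hölder, and $\alpha-\frac12$ when only mixed differences are controlled. These are worst case statements about the smoothness of the completed matrix. Its distance from the true matrix depends on how well the pattern covers the rectangles of the two trees.

Two questions remain. We have not decided whether the constants stay bounded at the critical exponents themselves; at $2\alpha/3$ they grow at most logarithmically. We also do not know the critical exponent for tensors of order three or more, where a splitting into two parts may no longer be optimal.
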